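# Beyond a Single Item: Horizon-Free and Dimension-Free Learning of Online Allocation and Convex Multistage Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of sample paths needed to learn an optimal online policy is poorly understood. For one item and independent buyers, $O(\varepsilon^{-2})$ paths suffice regardless of the horizon. For several resources, existing guarantees grow with the horizon or the dimension, require large budgets, or lose a constant factor. We show that $\Theta(\varepsilon^{-2})$ paths are necessary and sufficient for any number of divisible resources and any number of independent buyers with concave valuations. Here $\varepsilon$ is the error relative to the largest possible value of the supply. For fractional AdWords and vertex-weighted matching, the guarantee is multiplicative and holds for all budget sizes. The learner inserts the observed requests into random half-samples, runs any algorithm designed for known distributions, and averages its decisions. Our main inequality shows that, with $n$ paths, the expected budget overrun is at most an $8/\sqrt n$ fraction of expected consumption, for every horizon. The same learner attains the minimax rate for general convex Lipschitz costs, in arbitrary norms and under arbitrary information structures.

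## 1 Introduction

Online allocation policies are usually designed for known request distributions, although in practice only past sample paths are available. For convex problems with a single decision, stochastic gradient methods learn at dimension-free rates. Much less is known when decisions respond to observations. In particular, it is unclear whether estimation errors must accumulate over time, and whether the sample size must grow with the number of resources.

We study the following model. Independent requests $\xi_1,\dots,\xi_T$ arrive in order, with unknown and possibly different laws. There are $d$ divisible resources with supplies $\mathbf b\in(0,\infty)^d$. After seeing $\xi_{1:t}$, a policy allocates $\pi_t(\xi_{1:t})\in\mathbb R_+^d$ and earns a concave reward $R_t$. The benchmark is the best online policy that knows the laws:

$$
J^*=\sup\Big\{J(\pi):\sum_{t=1}^T\pi_t\le \mathbf b\Big\},\qquad 
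J(\pi)=\mathbb E\sum_{t=1}^T R_t\big(\pi_t(\xi_{1:t});\xi_{1:t}\big).
\tag{1}
$$

The learner receives $n$ independent copies of $(\xi_1,\dots,\xi_T)$, which we call scenarios.

For a single item, Guo et al. (2021) showed that $\widetilde O(T/\varepsilon^2)$ scenarios suffice. Jin et al. (2024) removed the dependence on $T$ by applying a backward martingale argument to the scalar dynamic program. With several resources, one scenario gives near-optimal reward when budgets are large relative to individual requests (Ghuge et al., 2025), and few scenarios give constant-factor guarantees in combinatorial auctions (Dütting et al., 2024). General bounds for multistage programs require a sample size that grows with the dimension and the horizon (Shapiro and Nemirovski, 2005; Shapiro, 2006). Stochastic approximation avoids the dimension, but its simulator cost is exponential in the horizon (Lan and Zhou, 2021) or in the number of gradient steps (Zhang and Jaillet, 2025). To our knowledge, it has remained open whether (1) can be learned with a sample size that depends only on the accuracy.

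There are three difficulties. First, a policy fitted to finitely many requests does not specify how to treat a new one. Second, uniform convergence is too slow: an empirically optimal policy can need $\Omega(d)$ scenarios even when $T=2$. Third, an error of order $n^{-1/2}$ at each stage would exhaust the budget over a long horizon. We address them in three parts.

1. **Transfer from in-sample to population reward.** We convert any feasible online algorithm for known finite distributions into a policy learned from samples. The loss is an $O(n^{-1/2})$ fraction of the value of the resources that the algorithm consumes. The conversion makes $n$ calls to the algorithm per request.

2. **Sharp sample complexity.** With an optimal algorithm as input, the conversion attains the minimax rate up to an absolute constant. The rate does not involve the horizon, the number of resources, or the request spaces.

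3. **General convex costs.** When decisions interact through an arbitrary convex Lipschitz cost, and each observes an arbitrary subset of the noise, we determine the minimax excess cost within a factor of 24.

The learner is a form of subsample bagging (Breiman, 1996; Bühlmann and Yu, 2002). Solving a problem that contains the current request, and granting that request its share, is an idea from random-order algorithms (Kesselheim et al., 2014). Tang et al. (2022) use conditional expectations of offline solutions as fractional allocations when the laws are known. Our analysis compares subsamples that contain an observation with subsamples that omit it. This comparison underlies the projection method of Hoeffding (1948), the stability bounds of Soloff et al. (2024), and leave-one-out analyses of bagged robust classifiers (Montasser, 2026; Hanneke and Shaeiri, 2026). The main new ingredient is Lemma 1, which controls the combined effect of $T$ successive insertions with no dependence on $T$.

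Section 2 describes the problems and Section 3 the learner. Section 4 states the results, Section 5 gives an application and comparisons, and Section 6 concludes. The proofs of the results in Section 4 are in the appendix.

### 1.1 Notation

Write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Vector inequalities and minima are coordinatewise. For $O\subseteq[T]$, let $\xi_O=(\xi_t)_{t\in O}$. The average of a function $\phi$ over a finite set $I$ is $\operatorname{av}_I\phi$. All maps are assumed measurable. For a learned policy $\hat\pi$, the value $J(\hat\pi)$ is conditional on the training data, and averages over a fresh scenario and the policy's own randomness.

## 2 Preliminaries

### 2.1 Decision Problems

A decision problem has noise variables $\xi_1,\dots,\xi_T$ and finitely many decisions, indexed by $a$. Decision $a$ lies in a compact convex subset $\mathcal U_a$ of a finite-dimensional normed space, and it observes $\xi_{O_a}$ for a given $O_a\subseteq[T]$. A policy is any collection of maps $\pi_a(\xi_{O_a})\in\mathcal U_a$. Nested sets $O_a$ give multistage programs, and general sets give the team problems of Radner (1962).

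Problem (1) has one decision per stage, with $O_t=[t]$ and $\mathcal U_t=[\mathbf 0,\mathbf b]$, together with the budget constraint. Two instances will recur.

**Example 1 (AdWords and matching).** A request is a bid vector $\xi_t\in\mathbb R_+^d$. Given weights $p_j\ge0$, let

$$
R_t(\mathbf u;\xi_t)=\max\Big\{\sum_j p_j\xi_{tj}q_j:\ \mathbf q\ge \mathbf 0,\ \sum_jq_j\le1,\ \xi_{tj}q_j\le u_j\text{ for all }j\Big\}.
$$

Unit weights give fractional AdWords. Binary bids and unit supplies give fractional vertex-weighted matching.

**Example 2 (Multiple stopping).** Let $d=1$, let $b=m$ be an integer, and let $R_t(u;\xi_{1:t})=f_t(\xi_{1:t})\min\{u,1\}$. The payoff $f_t\in[0,1]$ may depend on the whole path. The single-item problem has $m=1$ and $f_t=\xi_t$.

### 2.2 Planners and In-Sample Performance

An array $z=(z_{t,k})_{t\in[T],k\in[r]}$ defines a finite problem. In it, the positions $k_1,\dots,k_T$ are independent and uniform on $[r]$, and $\xi_t=z_{t,k_t}$. A *planner* is a possibly randomized rule that maps the array to a policy for this problem. Its decision $W_a$ may depend on the whole array, but only on the positions $(k_t)_{t\in O_a}$. For (1), we require $\sum_tW_t\le\mathbf b$ along every sequence of positions. Any feasible online algorithm for known finite distributions is a planner.

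Suppose the columns of $z$ are independent scenarios. For a price vector $\mathbf p$, the planner's expected in-sample reward and spending are

$$
\mathcal J_r=\mathbb E\sum_tR_t(W_t;\xi_{1:t}),\qquad 
\mathcal S_r=\mathbb E\sum_t\langle \mathbf p,W_t\rangle\le\langle\mathbf p,\mathbf b\rangle .
\tag{2}
$$

A planner is *$\alpha$-approximate* if, on every array, its expected reward is at least $\alpha$ times the online optimum of the finite problem. It is *exact* if $\alpha=1$.

## 3 Learning Policies via Subsample Averaging

Set $r=\lceil n/2\rceil$ and retain $2r-1$ of the training scenarios. There are then $2r-1$ training values for each $\xi_t$.

> **Algorithm 1: Insert, Plan and Average**
>
> **Input:** the training values, a planner, and a number of runs $B$.
>
> For each decision $a$, once $\xi_{O_a}$ is observed, do the following with fresh randomness.
>
> 1. **Subsampling.** For $t\in O_a$, form row $t$ from the observed $\xi_t$ and $r-1$ of its training values. For $t\notin O_a$, form it from $r$ training values. Sample uniformly without replacement, independently across rows, and list each row in uniformly random order.
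> 2. **Planning.** Run the planner on this array. Record its decision $a$ at the positions of the inserted values.
> 3. **Averaging.** Let $\hat u_a^B$ be the average of $B$ independent repetitions of Steps 1 and 2. For $B=\infty$, use the exact expectation.
> 4. **Output.** In problem (1), allocate $\hat\pi_t=\min\{\hat u_t^B,\ \mathbf b-\sum_{s<t}\hat\pi_s\}$. In a problem without budgets, output $\hat\pi_a=\hat u_a^B$.

Insertion lets the planner respond to a request that never appeared in training. It also creates an inconsistency, because different decisions are averaged over different arrays. Each run respects the budget, but the averages need not. The analysis bounds this inconsistency.

## 4 Theoretical Results

**Condition 1.** The variables $\xi_1,\dots,\xi_T$ are independent. The training scenarios are independent copies of $(\xi_1,\dots,\xi_T)$.

The marginal laws are unrestricted. Since rewards may depend on the whole history, Condition 1 also covers dependent processes that are known functions of observed independent innovations.

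**Condition 2.** Each $R_t(\cdot\,;\xi_{1:t})$ is concave on $[\mathbf 0,\mathbf b]$ and vanishes at $\mathbf 0$. For some $\mathbf p\in\mathbb R_+^d$,

$$
0\le R_t(\mathbf u;\xi_{1:t})-R_t(\mathbf u';\xi_{1:t})\le\langle\mathbf p,\mathbf u-\mathbf u'\rangle\qquad\text{whenever }\mathbf u'\le\mathbf u .
$$

Thus a unit of resource $j$ is never worth more than $p_j$, and the total reward lies in $[0,\langle\mathbf p,\mathbf b\rangle]$. One request may consume the entire supply. Example 1 satisfies the condition with its own weights, and Example 2 with $p=1$. The learner does not use $\mathbf p$.

**Theorem 1 (Transfer inequality).** *Under Conditions 1 and 2, for every planner and all $n,B,T,d\ge1$, Algorithm 1 respects the budgets on every scenario, and*

$$
\mathbb E\,J(\hat\pi)\ \ge\ \mathcal J_r-\Big(\frac8{\sqrt n}+\frac1{\sqrt B}\Big)\mathcal S_r .
\tag{3}
$$

The two error terms are the sampling error and the Monte Carlo error. The planner need not be stable, optimal, or confined to a small policy class. Its quality enters only through $\mathcal J_r$, which leads to the following guarantees.

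**Corollary 1.** *Under Conditions 1 and 2, use an $\alpha$-approximate planner and $B=n$.*

(i) *The learned policy satisfies*
$$\mathbb E J(\hat\pi)\ge\alpha J^*-\frac{9\langle\mathbf p,\mathbf b\rangle}{\sqrt n}.$$

(ii) *In Example 1, after the planner's allocations are trimmed to the amounts actually used,*
$$\mathbb E J(\hat\pi)\ge\Big(1-\frac9{\sqrt n}\Big)\alpha J^* .$$

(iii) *For $\varepsilon,\delta\in(0,1/2)$, a policy with value at least $J^*-\varepsilon\langle\mathbf p,\mathbf b\rangle$ can be learned with probability at least $1-\delta$ from $O(\varepsilon^{-2}\log(1/\delta))$ scenarios.*

*Parts (i) and (ii) also hold with the expected hindsight optimum in place of $J^*$, if the planner is $\alpha$-competitive against that benchmark.*

Part (ii) places no restriction on the weights or on the ratio of bids to budgets. Each run evaluates the planner along one path only, so a polynomial-time online algorithm yields a polynomial-time learned policy. The next theorem shows that both the additive and the multiplicative rates are optimal.

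**Theorem 2 (Lower bounds).** *Fix $n\ge1$, $T\ge2$ and any learner.*

(i) *For all $d$, $\mathbf p$ and $\mathbf b$, some instance satisfying Conditions 1 and 2 has*
$$J^*-\mathbb EJ(\hat\pi)\ge\frac{\langle\mathbf p,\mathbf b\rangle}{32\sqrt n}.$$

(ii) *Some unweighted matching instance with $J^*>0$ has*
$$\mathbb EJ(\hat\pi)\le\Big(1-\frac1{32\sqrt n}\Big)J^*.$$

We now turn to problems in which decisions interact through a cost instead of a budget.

**Condition 3.** The cost $c(\mathbf u;\xi)$ is bounded and jointly convex in $\mathbf u=(u_a)_a\in\prod_a\mathcal U_a$, and

$$
|c(\mathbf u;\xi)-c(\mathbf u';\xi)|\le\sum_a\|u_a-u_a'\|_a .
$$

Lipschitz constants are absorbed into the norms, and no continuity in $\xi$ is required. Let $C(\pi)$ be the expected cost of a policy and $C^*$ its infimum over all policies. Let $\mathcal C_r$ be the planner's expected in-sample cost, defined as in (2). With independent uniform signs $\epsilon_l$, and functionals $g_l$ in the dual unit ball of $\|\cdot\|_a$, define

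$$
\mathfrak R_n(\mathcal U_a)=\max_{g_1,\dots,g_n}\mathbb E\max_{u\in\mathcal U_a}\frac1n\sum_{l=1}^n\epsilon_l\langle g_l,u\rangle,
\qquad
\Gamma_n=\sum_{a:\,O_a\ne[T]}\mathfrak R_n(\mathcal U_a).
$$

**Theorem 3 (General convex costs).** *Under Conditions 1 and 3, Algorithm 1 with $B=\infty$ satisfies*

$$
\mathbb E\,C(\hat\pi)\le\mathcal C_r+4\Gamma_n .
$$

*If the planner's expected optimization gap on the finite problem is at most $\eta$, then $\mathcal C_r\le C^*+\eta$. Conversely, for every choice of the sets $\mathcal U_a$, their norms and the sets $O_a$, every learner has $\mathbb EC(\hat\pi)-C^*\ge\Gamma_n/6$ on some instance satisfying Conditions 1 and 3.*

The rate depends on the sets of actions and not on the class of policies, which contains all measurable maps. For Euclidean unit balls, $\mathfrak R_n\le n^{-1/2}$. Hence $16/\varepsilon^2$ scenarios give excess cost $\varepsilon$ per decision, in every dimension and for every horizon. Theorem 3 also shows that errors do add up across decisions for general costs. The absence of this accumulation in Theorem 1 comes from the budget structure.

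## 5 Applications and Comparisons

### 5.1 Path-Dependent Stopping

In Example 2, fractional decisions can be rounded online without loss by systematic sampling. Put $s_t=\sum_{l\le t}\min\{\hat\pi_l,1\}\le m$ and draw $U$ uniformly from $(0,1)$. Accept at time $t$ when $(s_{t-1},s_t]$ meets $U+\mathbb Z$. This accepts at most $m$ times, and it accepts at time $t$ with conditional probability $\min\{\hat\pi_t,1\}$.

Every integral policy is also a fractional one. Corollary 1(i) therefore gives a randomized rule whose expected payoff is within $9m/\sqrt n$ of the optimal $m$-fold stopping value. For $m=1$, this extends the horizon-free rate of Jin et al. (2024) to arbitrary path-dependent payoffs.

### 5.2 Comparison with Competing Methods

An empirically optimal policy does not achieve Corollary 1, as an adaptation of Feldman (2016) shows. Let $d$ be even and $\mathbf p=\mathbf b=\mathbf 1$. Take a set $\mathcal K\subset\{\pm1\}^d$ of $2^{\Omega(d)}$ vectors with zero sum and pairwise inner products at most $d/2$. Let $\xi_2$ be a uniformly random subset of $\mathcal K$, and set

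$$
R_1(\mathbf u)=\tfrac12\sum_ju_j,\qquad 
R_2(\mathbf u;\xi_2)=\tfrac12\sum_ju_j-\max_{\mathbf h\in\xi_2}\big(\tfrac12\langle\mathbf h,\mathbf u\rangle-\tfrac d8\big)_+ ,
$$

where an empty maximum is zero. Condition 2 holds and $J^*=d/2$. If $2^n\le|\mathcal K|$, then with probability at least $1-1/e$ some $\mathbf h$ is absent from every training set. Reserving $(\mathbf 1+\mathbf h)/2$ for the second buyer is then empirically optimal, yet it loses $d/16$.

Gradient methods are the other natural competitor. For Euclidean balls, we expect that the policy-space method of Zhang and Jaillet (2025) also reaches the rate of Theorem 3 if each step shares one scenario among all nodes. In general, however, mirror descent bounds are governed by a martingale version of $\mathfrak R_n$ (Srebro et al., 2011), which can be much larger.

For example, let $\mathcal U$ be the set of nondecreasing curves in $[0,1]^d$, with the maximum norm. The martingale version is bounded away from zero when $d\ge2^n$, by binary search. In $\mathfrak R_n(\mathcal U)$, the maxima are attained at signed coordinate functionals and threshold curves. Doob's inequality then gives $\mathfrak R_n(\mathcal U)\le2/\sqrt n$ for every $d$.

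## 6 Conclusion

For divisible resources and concave valuations, learning the optimal online policy takes the same order of samples as learning to allocate one item between two buyers. Averaging over half-samples attains this rate, and it is also minimax optimal for general convex Lipschitz costs.

Several questions remain. First, we do not obtain a dimension-free bound for heterogeneous indivisible items, since fractional policies cannot in general be rounded online without loss. Second, the reduction preserves the efficiency of a planner but does not supply an efficient exact one; the finite problem has $r^T$ scenarios. Third, the lower bounds use requests that can take the whole supply, and better rates may hold for small requests. Finally, Theorem 1 requires each request to be observed before it is served. For posted-price revenue, where this fails, dependence on the horizon is unavoidable (Jin et al., 2024).

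## Appendix: Proofs

### A.1 A Leave-One-Out Coupling

Let $x=(x_{t,l})_{t\in[T],l\in[2r]}$ consist of $2r$ independent scenarios. For $\mathbf y\in[2r]^T$, put $x_{\mathbf y}=(x_{t,y_t})_t$. Let $\mathbf y$ be uniform and independent of $x$. By Condition 1, we may take $x_{\mathbf y}$ as the test scenario and the remaining $2r-1$ entries of each row as the training values.

Independently of $x$, and independently for each $t$, draw

- a uniform $r$-element subset $I_t$ of $[2r]$;
- given $I_t$, independent uniform elements $i_t\in I_t$ and $i_t'\in I_t^c$.

Run the planner once on the entries indexed by $I=(I_t)_t$, with each row in uniformly random order. Let $\omega$ collect these orders and the planner's coins. Let $W_a$ be its decision $a$ along the path $\mathbf i=(i_t)_t$. Then $W_a$ is a function of $(x,\omega,I,\mathbf i_{O_a})$, and $((W_a)_a,x_{\mathbf i})$ has the in-sample law of Section 2.2.

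Define the hybrid path $\mathbf i^a$ to equal $i_t$ for $t\in O_a$ and $i_t'$ otherwise. Both $\mathbf i$ and $\mathbf i^a$ are uniform on $[2r]^T$. **Throughout A.1, A.2 and Lemma 2, expectations are conditional on $x$.**

Given $\mathbf i^a=\mathbf y$, the sets $I_t$ are independent. For $t\in O_a$, the set $I_t$ is uniform among those containing $y_t$. For $t\notin O_a$, it is uniform among those avoiding $y_t$. This is exactly Step 1 of Algorithm 1. Hence one run for decision $a$, jointly with $\mathbf y$, has the law of $(W_a,\mathbf i^a)$.

Define

$$
\hat u_a(\mathbf y)=\mathbb E[W_a\mid\mathbf i^a=\mathbf y],\qquad 
v_a(\mathbf y)=\mathbb E[W_a\mid\mathbf i=\mathbf y].
$$

The first is the average in Step 3 with $B=\infty$. The second uses the entire test scenario and serves only in the analysis. For any function $g$ from $[2r]^T$ to linear functionals, the tower property gives

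$$
\mathbb E\langle g(\mathbf y),\hat u_a(\mathbf y)-v_a(\mathbf y)\rangle=\mathbb E\langle g(\mathbf i^a)-g(\mathbf i),W_a\rangle .
\tag{4}
$$

### A.2 The Budget Overrun

In problem (1), $\mathbf i^t=(i_1,\dots,i_t,i'_{t+1},\dots,i'_T)$. Fix a resource $j$ and put

$$
w_t=\frac{W_{tj}}{b_j},\qquad \mu=\mathbb E\sum_tw_t,\qquad L(\mathbf y)=\sum_t\frac{\hat u_{tj}(\mathbf y)}{b_j}.
$$

Then $w_t\ge0$, $\sum_tw_t\le1$ and $\mathbb EL=\mu$.

**Lemma 1.** $\mathbb E(L-1)_+\le8\mu/\sqrt n$.

*Proof.* If $r=1$, then $n\le2$ and the claim follows from $\mathbb EL=\mu$. Assume $r\ge2$.

*Step 1: a telescoping representation.* Let $g(\mathbf y)=\mathbb I\{L(\mathbf y)>1\}$. Markov's inequality gives $\mathbb Eg\le\mu$. Since $\sum_tv_{tj}/b_j\le1$, identity (4) yields

$$
\mathbb E(L-1)_+\le\mathbb E\Big[g\cdot\Big(L-\sum_t\frac{v_{tj}}{b_j}\Big)\Big]=\sum_t\mathbb E\big[w_t\{g(\mathbf i^t)-g(\mathbf i)\}\big].
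$$

For $0\le t\le T$, let $G_t$ be the average of $g(i_1,\dots,i_t,y_{t+1},\dots,y_T)$ over $y_s\in I_s^c$, $s>t$. Then $G_t=\mathbb E[g(\mathbf i^t)\mid\omega,I,\mathbf i]$ and $G_T=g(\mathbf i)$. Therefore

$$
\mathbb E(L-1)_+\le\sum_t\mathbb E[w_t(G_t-G_T)]=\sum_{t<s}\mathbb E[w_t(G_{s-1}-G_s)].
\tag{5}
$$

*Step 2: replacing the increments.* For $l\in[2r]$, let $\phi_s(l)$ be the value of $G_s$ with $i_s$ replaced by $l$. The function $\phi_s$ is determined by $(\mathbf i_{<s},I_{>s})$, so it is independent of $(I_s,i_s)$. Moreover,

$$
G_s=\phi_s(i_s),\qquad G_{s-1}=\operatorname{av}_{I_s^c}\phi_s .
$$

Define

$$
e_s=\operatorname{av}_{I_s^c}\phi_s-\operatorname{av}_{I_s\setminus\{i_s\}}\phi_s .
$$

Let $t<s$ and condition on $(\omega,I,\mathbf i_{<s})$. This fixes $\phi_s$. It also fixes $w_t$, because the planner is online. The index $i_s$ remains uniform on $I_s$, so $\phi_s(i_s)$ and $\operatorname{av}_{I_s\setminus\{i_s\}}\phi_s$ both have conditional mean $\operatorname{av}_{I_s}\phi_s$. Thus

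$$
\mathbb E[w_t(G_{s-1}-G_s)]=\mathbb E[w_te_s].
$$

Put $M_t=\sum_{s>t}e_s$. By (5), Cauchy–Schwarz and $\mathbb E(\sum_tw_t)^2\le\mu$,

$$
\mathbb E(L-1)_+\le\mathbb E\sum_tw_tM_t\le\sqrt\mu\,\Big(\mathbb E\max_tM_t^2\Big)^{1/2}.
\tag{6}
$$

*Step 3: reversing time.* The variable $e_s$ is determined by $(\mathbf i,I_{\ge s})$. Condition on $(\mathbf i,I_{>s})$, which fixes $\phi_s$. The sets $I_s\setminus\{i_s\}$ and $I_s^c$ are then uniform subsets of $[2r]\setminus\{i_s\}$, of sizes $r-1$ and $r$. The two averages in $e_s$ therefore have the same mean, and

$$
\mathbb E[e_s\mid\mathbf i,I_{>s}]=0 .
$$

So $M_T,M_{T-1},\dots,M_0$ is a martingale, with $M_t$ adapted to $(\mathbf i,I_{>t})$. Doob's $L^2$ inequality gives

$$
\mathbb E\max_tM_t^2\le4\sum_s\mathbb Ee_s^2 .
\tag{7}
$$

*Step 4: summing the variances.* Let $\sigma$ be a uniform permutation of $[2r]$, and let $\phi$ have variance $V$ under the uniform law on $[2r]$. Distinct terms $\phi(\sigma(l))$ have covariance $-V/(2r-1)$. Hence

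$$
\operatorname{Var}\Big(\sum_l\lambda_l\phi(\sigma(l))\Big)=V\,\frac{2r\sum_l\lambda_l^2-(\sum_l\lambda_l)^2}{2r-1}.
$$

Apply this conditionally on $\phi_s$, with $i_s=\sigma(1)$ and $I_s=\sigma([r])$, and write $V_s$ for the variance of $\phi_s$. The conditional variances of $G_s$, $G_{s-1}$ and $e_s$ are, respectively,

$$
V_s,\qquad \frac{V_s}{2r-1},\qquad\frac{2V_s}{r-1}.
$$

The first two variables have the same conditional mean, and the third has conditional mean zero. It follows that

$$
\mathbb Ee_s^2=\frac{2r-1}{(r-1)^2}\big(\mathbb EG_s^2-\mathbb EG_{s-1}^2\big).
$$

The sum over $s$ telescopes, and $\mathbb EG_T^2=\mathbb Eg\le\mu$. Since $r\ge2$ and $r\ge n/2$,

$$
\sum_s\mathbb Ee_s^2\le\frac{2r-1}{(r-1)^2}\,\mu\le\frac{8\mu}r\le\frac{16\mu}n .
$$

Substituting into (7) and (6) proves the lemma. ∎

### A.3 Proof of Theorem 1

Feasibility follows from Step 4 of the algorithm. Condition on $x$.

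By concavity, the stage-$t$ reward of $\hat u_t^B$ is at least the average reward of the $B$ runs. Each run, jointly with $\mathbf y$, has the law of $(W_t,\mathbf i^t)$, and $\mathbf i^t$ agrees with $\mathbf i$ up to time $t$. Hence

$$
\mathbb E\sum_tR_t\big(\hat u_t^B;(x_{\mathbf y})_{1:t}\big)\ge\mathbb E\sum_tR_t\big(W_t;(x_{\mathbf i})_{1:t}\big).
\tag{8}
$$

Fix $j$, use the notation of A.2, and put $L_B=\sum_t\hat u^B_{tj}/b_j$. Given $\mathbf y$, all runs are independent and $L_B$ has mean $L$. Therefore

$$
\mathbb E(L_B-L)^2\le\frac1B\sum_t\mathbb Ew_t^2\le\frac\mu B,\qquad \mathbb P(L_B>1)\le\mathbb EL_B=\mu .
$$

By Cauchy–Schwarz and Lemma 1,

$$
\mathbb E(L_B-1)_+\le\mathbb E\big[\mathbb I\{L_B>1\}(L_B-L)\big]+\mathbb E(L-1)_+\le\Big(\frac1{\sqrt B}+\frac8{\sqrt n}\Big)\mu .
$$

Step 4 removes exactly $b_j(L_B-1)_+$ units of resource $j$ in total. By Condition 2, each removed unit costs at most $p_j$. Since $b_j\mu=\mathbb E\sum_tW_{tj}$, the expected loss over all resources is at most

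$$
\Big(\frac8{\sqrt n}+\frac1{\sqrt B}\Big)\mathbb E\sum_t\langle\mathbf p,W_t\rangle .
$$

Subtract this from (8) and average over $x$ to obtain (3). ∎

### A.4 Proof of Corollary 1

By Condition 1, a uniformly chosen path through a random array has the law of a scenario. Restricting a fixed feasible policy $\pi$ to the array therefore gives expected in-sample reward $J(\pi)$. It follows that $\mathcal J_r\ge\alpha J^*$. For the same reason, the expected in-sample hindsight optimum equals the population hindsight optimum. Part (i), for either benchmark, now follows from (2) and (3).

In Example 1, replace the planner's allocation by $(\xi_{tj}q_j)_j$, where $\mathbf q$ attains the maximum defining $R_t$. This preserves feasibility and reward, and it makes $\mathcal S_r=\mathcal J_r$. Part (ii) follows from (3) when $n\ge81$. For smaller $n$ it holds because rewards are nonnegative.

For (iii), train $K=\lceil\log_2(2/\delta)\rceil$ policies with an exact planner, on independent batches of $\lceil(36/\varepsilon)^2\rceil$ scenarios. The gap $J^*-J(\hat\pi)$ is nonnegative. By (i) and Markov's inequality, each policy has gap at most $\varepsilon\langle\mathbf p,\mathbf b\rangle/2$ with probability at least $1/2$. At least one does so with probability at least $1-\delta/2$.

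By Hoeffding's inequality, $O(\varepsilon^{-2}\log(K/\delta))$ further scenarios estimate all $K$ values within $\varepsilon\langle\mathbf p,\mathbf b\rangle/4$, with probability at least $1-\delta/2$. Return the policy with the largest estimate. ∎

### A.5 Proof of Theorem 2

Give all requests after the second zero reward, and set $\gamma=1/(8\sqrt n)$. Consider $n$ Bernoulli observations with mean $\frac12+\theta\gamma$, where $\theta=\pm1$. The Kullback–Leibler divergence between the two sample laws is

$$
2n\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{8n\gamma^2}{1-2\gamma}\le\frac16 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Suppose $\theta$ is uniform, and $Q$ is computed from the sample and from randomness independent of the sample and $\theta$. If $Q$ takes values in an interval of length $\ell$, then

$$
\mathbb E[\theta Q]\le\ell/4 .
\tag{9}
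$$

(i) Draw independent uniform signs $\theta_j$. The first buyer values resource $j$ at $p_j/2$ per unit. The second values it at $p_j\xi_{2j}$, where the $\xi_{2j}$ are independent Bernoulli variables with means $\frac12+\theta_j\gamma$.

If the learner reserves a fraction $Q_j$ for the second buyer, resource $j$ earns at most $p_jb_j(\frac12+\gamma\theta_jQ_j)$ in expectation. By (9), this averages to at most $p_jb_j(\frac12+\frac\gamma4)$. The optimum averages to $p_jb_j(\frac12+\frac\gamma2)$. Summing over $j$, some choice of signs has gap at least $\gamma\langle\mathbf p,\mathbf b\rangle/4$.

(ii) Take two offline vertices. The first request is adjacent to both. The second is adjacent only to vertex 1 with probability $\frac12+\theta\gamma$, and only to vertex 2 otherwise. If the first request is matched in fractions $q_1,q_2$, the expected reward is at most

$$
1+q_1(\tfrac12-\theta\gamma)+q_2(\tfrac12+\theta\gamma)\le\tfrac32+\gamma\theta(q_2-q_1).
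$$

By (9), this averages to at most $\frac32+\frac\gamma2$. For both signs, $J^*=\frac32+\gamma\le2$. One sign therefore has relative gap at least $\gamma/4$. ∎

### A.6 Proof of Theorem 3

The next lemma treats all unobserved rows at once by arranging their entries into disjoint paths. This is the device that Hoeffding (1963) used for multi-sample U-statistics.

**Lemma 2.** *For every decision $a$, $\ \mathbb E\|\hat u_a(\mathbf y)-v_a(\mathbf y)\|_a\le2\mathfrak R_r(\mathcal U_a)$. The left side is zero if $O_a=[T]$.*

*Proof.* If $O_a=[T]$, then $\mathbf i^a=\mathbf i$ and $\hat u_a=v_a$. Otherwise, choose $g(\mathbf y)$ in the dual unit ball to attain the norm of $\hat u_a(\mathbf y)-v_a(\mathbf y)$.

For each $t\notin O_a$, list $I_t$ and then $I_t^c$ in fresh uniformly random orders. This gives independent uniform permutations $\sigma_t$ of $[2r]$. For $l\in[2r]$, let $Y_l$ be the path with coordinates $i_t$ for $t\in O_a$ and $\sigma_t(l)$ for $t\notin O_a$.

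The decision $W_a$ depends only on $(\omega,I,\mathbf i_{O_a})$. Hence $(Y_l,W_a)$ has the law of $(\mathbf i,W_a)$ for $l\le r$, and the law of $(\mathbf i^a,W_a)$ for $l>r$. By (4),

$$
\begin{aligned}
\mathbb E\|\hat u_a-v_a\|_a
&=\mathbb E\Big\langle\frac1r\sum_{l=1}^r\{g(Y_{r+l})-g(Y_l)\},W_a\Big\rangle\\
&\le\mathbb E\max_{u\in\mathcal U_a}\frac1r\sum_{l=1}^r\langle g(Y_{r+l})-g(Y_l),u\rangle .
\end{aligned}
$$

Exchanging positions $l$ and $r+l$ in every $\sigma_t$ preserves the joint law of the paths. We may therefore multiply the summands in the last line by independent uniform signs. Each $\{g(Y_{r+l})-g(Y_l)\}/2$ lies in the dual unit ball, which gives the bound. ∎

*Upper bound.* Condition on $x$. Joint convexity and Jensen's inequality give

$$
\mathbb E\,c\big((v_a(\mathbf y))_a;x_{\mathbf y}\big)\le\mathbb E\,c\big((W_a)_a;x_{\mathbf i}\big).
$$

By Condition 3 and Lemma 2, replacing each $v_a$ by $\hat u_a$ adds at most $2\Gamma_r$. Padding with zero functionals shows that $r\Gamma_r\le n\Gamma_n$, so $2\Gamma_r\le4\Gamma_n$. Averaging over $x$ proves the first claim. Restricting a fixed policy to the array, as in A.4, gives $\mathcal C_r\le C^*+\eta$.

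*Lower bound.* We embed one linear problem per decision. Rademacher lower bounds for a single linear problem appear in Sridharan (2012); we give a direct argument.

For each $a$ with $O_a\ne[T]$, choose $t(a)\notin O_a$ and functionals $g_1,\dots,g_n$ attaining $\mathfrak R_n(\mathcal U_a)$. List each functional three times, as $h_1,\dots,h_{3n}$, and draw independent uniform signs $\theta_1,\dots,\theta_{3n}$. Give $\xi_{t(a)}$ a component $(l,\theta_l)$, with $l$ uniform on $[3n]$, and add $\theta_l\langle h_l,u_a\rangle$ to the cost. Use independent signs and components for different decisions. For each fixed choice of signs, Conditions 1 and 3 hold.

Decision $a$ does not observe its own component. Its optimal expected cost is therefore $\min_u\frac1{3n}\sum_l\theta_l\langle h_l,u\rangle$. A sum of three uniform signs has mean absolute value $3/2$, and its sign is uniform and independent of its absolute value. Jensen's inequality, conditional on the signs of the $n$ triple sums, shows that the optimal cost averages to at most $-\mathfrak R_n(\mathcal U_a)/2$.

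The training data reveal $\theta_l$ only on a set $D$ of at most $n$ indices, and $D$ is independent of the signs. The other signs are independent of everything available to decision $a$. The learner's average cost for this decision is thus at least

$$
\mathbb E\min_{u\in\mathcal U_a}\frac1{3n}\sum_{l\in D}\theta_l\langle h_l,u\rangle\ge-\frac13\mathfrak R_n(\mathcal U_a).
$$

Summing over decisions, the average excess cost is at least $\Gamma_n/6$. Some fixed choice of signs has at least this excess. ∎
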